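\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\RR{\mathbb{R}}\def\NN{\mathbb{N}}\def\ZZ{\mathbb{Z}}
\def\XX{\mathbb{X}}\def\UU{\mathbb{U}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\cC{\mathcal{C}}\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}\def\cP{\mathcal{P}}\def\cZ{\mathcal{Z}}
\def\rS{\mathrm{S}}\def\e{\mathrm{e}}\def\de{\mathrm{d}}\def\be{\mathbf{e}}
\def\uU{\underline{U}}\def\ty{\mathsf{t}}\def\fR{\mathfrak{R}}
\def\sQ{\mathsf{Q}}\def\sK{\mathsf{K}}\def\sV{\mathsf{V}}
\let\epsilon\varepsilon
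\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title{Depth-Uniform Generalization Bounds for Quantized Transformers\\ and Saturation at Factorial Context Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of unmasked Transformers with quantized token states and weights when neither the depth nor the context length is limited. Akman, Saldi and Y\"uksel obtain generalization bounds by quantizing the measure-valued state as well and counting the resulting types. We show that the first two quantizations already make the problem finite. For a uniform grid of $s$ token states and weights of polynomial resolution, the sample complexity at depth $T$, context length $N$ and accuracy $\epsilon$ is
\[
\epsilon^{-2}\min\Big\{T,\binom{\ell+s-1}{s-1}\Big\},\qquad \ell=\min\{N,s!\},
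\]
up to factors polynomial in $s$ and $\ell$. It therefore saturates at $\epsilon^{-2}(s!)^{s+\cO(1)}$. We also determine the size of the coarsest lossless aggregation of the measure-valued state, which is given by the same binomial coefficient with $s^s$ in place of $s!$. The lower bounds rest on a weighing lemma: most count vectors are determined exactly by coarse threshold tests whose coefficients are permutations.
\end{abstract}

\noindent\textbf{Key words.} Transformers, generalization bounds, quantization, Markov decision processes, hyperplane arrangements

\smallskip
\noindent\textbf{MSC codes.} Primary 68Q32; Secondary 68T07, 93E20, 52C35, 60C05.

\section{Introduction}
A Transformer \cite{vaswani} updates each token using the empirical measure of the whole sequence. Akman, Saldi and Y\"uksel \cite{asy1} regard this measure as the state of a Markov decision process whose actions are the layer weights. They make the process finite by three quantizations: of the token states, of the weights, and of the measures. In \cite{asy2} they bound the excess risk of the trained model through the number of states of this finite process.

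Such a count behaves differently from a parameter count. The number of states does not depend on the depth, but it diverges as the measures are resolved more finely, which longer contexts require. The number of parameters does not depend on the context length, but it diverges with the depth. Neither count answers the following question: {\em If only the token states and the weights are quantized, how many samples does training need when depth and context length are both unlimited?}

There are infinitely many inputs and infinitely many networks, and attention averages are computed exactly, so it is not evident that the answer is finite. We show that it is finite, and that for $s$ token states on a grid it is $(s!)^{s+\cO(1)}$. Up to context length about $s!$, deep networks are nearly as hard to learn as arbitrary functions of the token histogram. Beyond that length, the sample complexity essentially stops growing.

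The mechanism is that two tokens in the same state never separate. Hence the state at any depth is the image of the input histogram under one of $s^s$ maps, and a layer reads it through finitely many linear inequalities. A network can try all $s!$ permutations of the states in turn. It cannot try all $s^s$ maps, because merging two states is irreversible. The main difficulty is the converse, namely that these coarse inequalities recover the exact token counts of contexts of length $s!$.

\subsection{Related Work}
Three lines of work bear on the question.

\smallskip
\noindent{\bf Generalization bounds for Transformers:} The norm-based bounds of \cite{edelman,trauger} depend at most logarithmically on the context length, but grow with depth. For hard attention with $P$ real parameters, \cite{ysl} prove the VC bound $\cO(TP\log(NP))$ and a nearly matching lower bound. For a fixed real softmax architecture, \cite{dooley} prove the bound $\cO(N^4)$ and compare it with the number of types. For causal models in which every operation is rounded, \cite{henry} give sample bounds that are independent of length and linear in depth. The closest work is \cite[Section~3]{asy2}. At measure resolution $\ell$ and with $K$ samples, its bound has leading term of order $L\binom{\ell+Ns-1}{Ns-1}K^{-1/2}$, where $L$ is exponential in $T$. None of these bounds stays finite for our model as $T,N\to\infty$.

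\smallskip
\noindent{\bf Finite precision and counting:} It follows from \cite{ccp} that a single fixed-precision encoder is described by finitely many linear inequalities in token counts. Lemma~\ref{lem:signs} is a version of this observation. Our concern is that one family of inequalities serves all depths at once, and with how much this family can resolve. Rounding outside attention but not inside it is also the convention of \cite{kneedeep}, who prove a strict depth hierarchy under causal masking. In that setting, \cite{lengthgen} show that length generalization has no computable bound. Exact aggregation of states of Markov decision processes is studied in \cite{givan}.

\smallskip
\noindent{\bf Threshold functions and weighing:} Counting the cells of our inequalities resembles counting threshold functions \cite{zuev,baldi}, and factorial-type scales are familiar from coin weighing \cite{alonvu}. We need coefficients that are permutations, and we need to separate most lattice points of a given simplex. The proof uses the second moment method for random linear forms, as in \cite{kklo}, and an approximate form of the pairwise independence of subset sums used in \cite{in}. One step uses the Steinitz rearrangement argument, as in \cite{ew}. Evaluating a Boolean formula with a constant-size register is standard for bounded-width branching programs; see \cite{barrington}.

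\subsection{Our contributions}
Write $\ty(\ell):=\binom{\ell+s-1}{s-1}$ for the number of histograms of $\ell$ tokens on $s$ states, and $M$ for the number of weight choices in one layer.

\begin{itemize}
\item[(I)] {\bf A finite-sample guarantee uniform in depth and context length.} For arbitrary finite sets of states and weights, the training minimizer over networks of all depths has expected excess risk
\[
\cO\Big(\diam(\rS)^2\sqrt{s\log s\cdot\ty(\min\{N,60Ms^5s!\})/K}\Big),
\]
where $\rS$ is the token space (Theorem~\ref{thm:upper}). No measure quantization and no Lipschitz constant is involved.

\item[(II)] {\bf A matching lower bound.} On uniform grids, no training rule improves on the smaller of this bound and the parameter count, up to polynomial factors (Theorem~\ref{thm:main}(i)). This holds in every dimension, including $d=1$. The construction needs only bounded weights, one head with uniform attention, and $d+4$ hidden units.

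\item[(III)] {\bf The size of the exact finite model.} The histograms fall into finitely many classes on which every network acts identically (Proposition~\ref{prop:classes}). Their number saturates at length $s^s$ rather than $s!$ (Theorem~\ref{thm:main}(ii)). Thus even the best lossless state count overestimates the sample complexity, by a factor $\e^{(1+o(1))s^2}$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Context length & Sample complexity $\times\,\epsilon^2$ & Number of exact classes\\
\hline
$N\le s!$ & $\ty(N)$ & $\ty(N)$\\
$s!\le N\le s^s$ & $\ty(s!)$ & $\ty(N)$\\
$s^s\le N\le\infty$ & $\ty(s!)$ & $\ty(s^s)$\\
\hline
\end{tabular}
\caption{The regimes at unlimited depth, for fixed width and polynomial weight resolution. Each entry $\ty(\ell)$ is correct up to a factor $(\ell+s)^{\cO(1)}$.}
\end{table}

\subsection{Notation}
\begin{itemize}
\item $\rS_n$, $s=|\rS_n|$: quantized token states and their number
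\item $\UU_m$, $M=|\UU_m|$: quantized weights of one layer and their number
\item $T$, $N$, $K$: depth, context length, sample size
\item $\cH_N$: probability vectors on $\rS_n$ with entries in $N^{-1}\ZZ$, so that $|\cH_N|=\ty(N)$
\item $\cH_\infty:=\cP(\rS_n)$: all probability vectors on $\rS_n$, which we call histograms
\item $g_\#h$: push-forward of $h$ by $g$; also $\inner{\psi}{h}:=\sum_x\psi(x)h(x)$
\item $\be_j$: the $j^{\rm th}$ standard basis vector; $\log$: the natural logarithm
\end{itemize}
Since $\ty(\ell)=\prod_{j=1}^{s-1}(1+\ell/j)$, we have, for $\ell,\rho\in\NN$,
\begin{equation}\label{eq:types}
\Big(\frac{\ell}{s-1}\Big)^{s-1}\le\ty(\ell)\le(\ell+1)^{s-1},\qquad \ty(\rho\ell)\le\rho^{s-1}\ty(\ell).
\end{equation}

\section{The Doubly Quantized Model of Transformers}\label{sec:model}
We use the dynamics and the cost of \cite{asy2}, with the state and action quantizers but without the measure quantizer.

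\subsection{Particle-level dynamics}
An action is a tuple of weights $U=(W,A,b,\sQ,\sK,\sV)$, where $W\in\RR^{d\times d_1}$, $A\in\RR^{d_1\times d}$, $b\in\RR^{d_1}$, $\sQ,\sK\in\RR^{d_2\times d}$ and $\sV\in\RR^{d\times d}$. We fix an activation $\sigma$ and an inverse temperature $\beta$.

\begin{assumption}\label{as:finite}
The token space $\rS\subset\RR^d$ is compact, and $\rS_n\subseteq\rS$ is an ordered set of $s\ge2$ points. The quantizer $Q_n:\RR^d\to\rS_n$ returns the nearest point, and the earliest one in case of a tie. The action set $\UU_m$ is finite and non-empty.
\end{assumption}

As $Q_n$ is defined on all of $\RR^d$, it also projects onto the state space, so the forward invariance assumed in \cite{asy2} is not needed. For $h\in\cH_\infty$, one layer acts on $\rS_n$ by
\begin{equation}\label{eq:layer}
G_U^h(x):=Q_n\left(W\sigma(Ax+b)+\frac{\sum_{z\in\rS_n}h(z)\,\e^{\beta\inner{\sQ x}{\sK z}}\,\sV z}{\sum_{z\in\rS_n}h(z)\,\e^{\beta\inner{\sQ x}{\sK z}}}\right).
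\end{equation}
A sequence $(x^1,\ldots,x^N)\in\rS^N$ evolves by $x_0^i=Q_n(x^i)$ and $x_{t+1}^i=G_{U_t}^{h_t}(x_t^i)$, where $h_t=\frac1N\sum_i\delta_{x_t^i}$. As in \cite{asy2}, token $i$ carries the position $i/N$, which enters the cost but not the dynamics.

\subsection{Lifted dynamics}
For $\uU=(U_0,\ldots,U_{T-1})$ and $h\in\cH_\infty$, define maps of $\rS_n$ to itself by
\begin{equation}\label{eq:tokenmap}
g_0:=\mathrm{id},\qquad g_{t+1}:=G_{U_t}^{(g_t)_\#h}\circ g_t,\qquad G_{\uU}^h:=g_T.
\end{equation}
We call $G_{\uU}^h$ the \emph{token map}. If $h=h_0$, then $x_t^i=g_t(x_0^i)$ and $h_t=(g_t)_\#h_0$. For $T\in\NN\cup\{\infty\}$, let $\UU_m^{\le T}$ be the set of finite trajectories with at most $T$ layers.

Let $\XX:=[0,1]\times\rS$. For $\mu\in\cP(\XX)$ with marginal $\mu_\rS$ on $\rS$, the output $\Phi(\mu,\uU)$ is the push-forward of $\mu$ by
\[
(p,x)\mapsto\big(p,G_{\uU}^h(Q_n(x))\big),\qquad h=(Q_n)_\#\mu_\rS.
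\]

\subsection{Doubly lifted model}
Let $\cZ_N$ be the set of input-output pairs
\[
(\mu,\nu)=\Big(\frac1N\sum_{i=1}^N\delta_{(i/N,x^i)},\ \frac1N\sum_{i=1}^N\delta_{(i/N,y^i)}\Big),\qquad x^i,y^i\in\rS.
\]
Let $\cZ_\infty$ consist of all pairs in $\cP(\XX)^2$ with equal position marginals. It contains every $\cZ_N$, so a law on $\cZ_\infty$ may mix all lengths and their mean-field limits. For such a law, the value function is
\[
V(\PP,\uU):=\int\PP(\de\mu,\de\nu)\,W_{2,\lambda}\big(\Phi(\mu,\uU),\nu\big)^2,
\]
where $W_{2,\lambda}^2$ is the optimal transport cost for $\|x-y\|^2+\lambda|p-p'|^2$ and $\lambda>0$. Coupling equal positions shows that the integrand lies in $[0,\diam(\rS)^2]$.

A training rule maps $K$ i.i.d.\ samples to a trajectory $\hat{\uU}\in\UU_m^{\le\infty}$, possibly at random. For $T,N\in\NN\cup\{\infty\}$, the minimax excess risk and the sample complexity are
\begin{align*}
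\fR(K,T,N)&:=\inf_{\hat{\uU}}\ \sup_{\PP\in\cP(\cZ_N)}\Big(\EE V(\PP,\hat{\uU})-\inf_{\uU\in\UU_m^{\le T}}V(\PP,\uU)\Big),\\
K_\epsilon(T,N)&:=\inf\{K\in\NN:\fR(K,T,N)\le\epsilon\}.
\end{align*}
Finally, write $h\sim h'$ if $h$ and $h'$ have the same support and $G_{\uU}^h=G_{\uU}^{h'}$ on that support for every $\uU\in\UU_m^{\le\infty}$. Let $R(N)$ be the number of equivalence classes in $\cH_N$. This is the size of the coarsest aggregation of histograms that preserves the occupied states and their trajectories under all weights.

\section{Upper Bounds Uniform in Depth and Context Length}\label{sec:upper}
We first reduce the dynamics to the signs of finitely many linear forms. We then count sign vectors twice, once for the state aggregation and once, more economically, for generalization.

\subsection{Reduction to a hyperplane arrangement}

\begin{lemma}\label{lem:signs}
Under Assumption~\ref{as:finite}, there is a set $\Psi$ of at most $Ms^3$ functions $\rS_n\to\RR$, containing the indicators of the states, with the following property. Let $g_0,\ldots,g_T$ be generated from $h$ and $\uU\in\UU_m^T$ by \eqref{eq:tokenmap}. If
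\[
\sgn\inner{\psi\circ g_t}{h'}=\sgn\inner{\psi\circ g_t}{h}\qquad\text{for all }\psi\in\Psi,\ 0\le t<T,
\]
then $G_{\uU}^{h'}=G_{\uU}^h$.
\end{lemma}
\begin{proof}
The value $Q_n(y)$ is determined by the signs of the $\binom s2$ affine functions $f(y)=\|y-z'\|^2-\|y-z''\|^2$, one for each pair of states. The argument of $Q_n$ in \eqref{eq:layer} is a convex combination of the points $W\sigma(Ax+b)+\sV z$. Hence the value of $f$ at this argument has the sign of $\inner{\psi}{h}$, where
\[
\psi(z):=\e^{\beta\inner{\sQ x}{\sK z}}\,f\big(W\sigma(Ax+b)+\sV z\big).
\]
Let $\Psi$ consist of these functions, for all $U$, $x$ and $f$, and of the $s$ indicators. Then $|\Psi|\le Ms\binom s2+s\le Ms^3$, and the signs of $\inner{\psi}{h}$, $\psi\in\Psi$, determine $G_U^h$ for every $U\in\UU_m$.

Suppose that $h$ and $h'$ generate the same $g_t$. Since $\inner{\psi}{(g_t)_\#h}=\inner{\psi\circ g_t}{h}$, the hypothesis shows that they generate the same $g_{t+1}$. The claim follows by induction.
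\end{proof}

We use Warren's bound \cite{warren} in the form of \cite[Corollary~2.1]{gj}: if $H\ge r$, then $H$ real polynomials of degree at most $q$ in $r$ variables take at most $(8\e qH/r)^r$ sign vectors in $\{-,0,+\}^H$.

For a non-empty set $\cG$ of maps $\rS_n\to\rS_n$, a \emph{$\cG$-cell} is a maximal subset of $\cH_\infty$ on which all the signs $\sgn\inner{\psi\circ g}{h}$, $\psi\in\Psi$, $g\in\cG$, are constant. As $\cH_\infty$ has dimension $s-1$,
\begin{equation}\label{eq:cells}
\#\{\cG\text{-cells}\}\le\Big(\frac{8\e Ms^3|\cG|}{s-1}\Big)^{s-1}.
\end{equation}

\begin{proposition}\label{prop:classes}
Under Assumption~\ref{as:finite}, for all $N\in\NN\cup\{\infty\}$,
\[
R(N)\le\ty\big(\min\{N,22Ms^{s+3}\}\big).
\]
Moreover, $h\sim h'$ implies $(G_U^h)_\#h\sim(G_U^{h'})_\#h'$ for every $U\in\UU_m$, so the classes are the states of a finite controlled system.
\end{proposition}
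\begin{proof}
Let $\cG$ consist of all $s^s$ maps. Histograms in one $\cG$-cell have the same support, and they are equivalent by Lemma~\ref{lem:signs}. The bound follows from \eqref{eq:cells}, \eqref{eq:types}, $8\e<22$ and $|\cH_N|=\ty(N)$.

If $h\sim h'$, then $G_U^h$ and $G_U^{h'}$ agree on the common support, so the two successors have the same support. Applying the definition of $\sim$ to the trajectories that begin with $U$ shows that the successors are equivalent.
\end{proof}

\subsection{Irreversibility and the excess risk}
A single run of a network visits only a small part of the $s^s$ maps. The next lemma uses this to replace $s^s$ by $s!$.

\begin{lemma}\label{lem:count}
Under Assumption~\ref{as:finite}, the number of distinct functions $\cH_N\ni h\mapsto G_{\uU}^h$ with $\uU\in\UU_m^{\le T}$ is at most $\exp\Lambda(T,N)$, where
\[
\Lambda(T,N):=\min\Big\{T\log(M+1),\ 2s\log s\cdot\ty\big(\min\{N,60Ms^5s!\}\big)\Big\}.
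\]
\end{lemma}
\begin{proof}
There are at most $(M+1)^T$ trajectories, and at most $(s^s)^{\ty(N)}$ functions from $\cH_N$ to maps. It remains to prove the bound that involves neither $T$ nor $N$.

Call a sequence of partitions of $\rS_n$ a \emph{chain} if it starts from the singletons, merges two blocks at each step, and ends with one block. There are $\prod_{j=2}^s\binom j2\le s^{2(s-1)}$ chains. For a chain $\Gamma$, let $\cG_\Gamma$ be the set of maps whose partition into fibers occurs in $\Gamma$. Then
\[
|\cG_\Gamma|=\sum_{j=1}^s\frac{s!}{(s-j)!}\le\e\,s!.
\]
By \eqref{eq:cells}, \eqref{eq:types} and $8\e^2<60$, the number of pairs $(\Gamma,E)$ in which $E$ is a $\cG_\Gamma$-cell is at most
\[
\Big(\frac{8\e^2Ms^5s!}{s-1}\Big)^{s-1}\le\ty(60Ms^5s!).
\]

Given $\uU$, label the pair $(\Gamma,E)$ by $g$ if $G_{\uU}^h=g$ for all $h\in E$. Leave it blank if there is no such $g$. We claim that these labels determine $h\mapsto G_{\uU}^h$.

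Fix $h$. By \eqref{eq:tokenmap}, each fiber of $g_{t+1}$ is a union of fibers of $g_t$. Hence $g_0,g_1,\ldots$ all belong to $\cG_\Gamma$ for some chain $\Gamma$. By Lemma~\ref{lem:signs}, the token map is constant on the $\cG_\Gamma$-cell of $h$. Thus $h$ lies in at least one labeled cell, and every labeled cell that contains $h$ has the label $G_{\uU}^h$. This proves the claim. Each pair admits $s^s+1\le s^{2s}$ entries, which gives the bound.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:finite} hold, and let $T,N\in\NN\cup\{\infty\}$ and $\PP\in\cP(\cZ_N)$. Let $\PP_K$ be the empirical law of $K$ i.i.d.\ samples. Then $V(\PP_K,\cdot)$ has a minimizer $\hat{\uU}$ on $\UU_m^{\le T}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
V(\PP,\hat{\uU})\le\inf_{\uU\in\UU_m^{\le T}}V(\PP,\uU)+\diam(\rS)^2\sqrt{\frac{2\Lambda(T,N)+2\log(2/\delta)}{K}}.
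\]
The expected excess risk of $\hat{\uU}$ is at most $\diam(\rS)^2\sqrt{\Lambda(T,N)/(2K)}$.
\end{theorem}
\begin{proof}
The cost depends on $\uU$ only through $h\mapsto G_{\uU}^h$. By Lemma~\ref{lem:count}, there are at most $\e^{\Lambda(T,N)}$ distinct cost functions on $\cZ_N$, so all infima are attained. These functions take values in $[0,\diam(\rS)^2]$. They are Borel, because token maps are constant on finitely many polyhedral cells.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
\[
\max_{\uU\in\UU_m^{\le T}}|V(\PP,\uU)-V(\PP_K,\uU)|\le\diam(\rS)^2\sqrt{\frac{\Lambda(T,N)+\log(2/\delta)}{2K}}.
\]
The excess risk is at most twice the left side. Its expectation is at most $\EE\max_{\uU}(V(\PP,\uU)-V(\PP_K,\uU))$. Each variable in this maximum is centered and sub-Gaussian with variance proxy $\diam(\rS)^4/(4K)$, so the maximal inequality gives the last claim.
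\end{proof}

\begin{remark}[The triply quantized model]
In \cite{asy2}, a third quantizer rounds measures on quantized tokens to measures with masses in $\ell^{-1}\ZZ$. Push-forwards preserve this property, so that quantizer acts only on the data. The proof above then applies with $N$ replaced by $\ell$ and $\diam(\rS)^2$ by $\diam(\rS)^2+\lambda$. Under the square root, the state count $\binom{\ell+Ns-1}{Ns-1}^2$ of \cite{asy2} becomes $\Lambda(T,\ell)$, which is bounded in $\ell$. The prefactor exponential in $T$ disappears.
\end{remark}

\begin{remark}[Dynamic programming and length generalization]
The state of a whole training ensemble is specified by one map $\rS_n\to\rS_n$ for each class present in the data. Hence dynamic programming is exact on at most $s^{sR(\infty)}$ states, whatever $K$, $T$ and $N$ are. Also, choose one sequence from each class that contains the histogram of a sequence. Two networks of any depths that agree on these finitely many sequences agree on sequences of every length.
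\end{remark}

\begin{remark}[Other architectures]
The term $W\sigma(Ax+b)$ can be replaced by any function of $x$ and $U$, for example one with a residual connection. With a sum of $q$ heads, clearing denominators in Lemma~\ref{lem:signs} gives polynomials of degree $q$ in $h$. By Warren's bound, the results of this section then hold with $qM$ in place of $M$.
\end{remark}

\section{Lower Bounds for Uniform Quantizers}\label{sec:lower}
We now show that the simplest quantizers attain the bounds of Section~\ref{sec:upper}. Throughout this section, the constants in $\cO(\cdot)$ are absolute.

\begin{assumption}\label{as:grid}
We have $\rS=[0,1]^d$ and $\rS_n=\{\xi/n:\xi\in\{0,\ldots,n-1\}^d\}$. The states are ordered by the label $\iota(\xi/n):=\sum_{j=1}^dn^{j-1}\xi_j$, and $s=n^d$ is at least a sufficiently large absolute constant. The activation is the ReLU, and $d_1\ge d+4$. The set $\UU_m$ consists of all weights with entries in $m^{-1}\ZZ\cap[-3,3]$, where $m\ge s^{15}$ is a multiple of $2ns$.
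\end{assumption}

We identify each state with its label in $\{0,\ldots,s-1\}$ and write $\bar h:=\inner{\iota}{h}$ for the mean label. We also set
\begin{equation}\label{eq:J}
J:=\frac{m}{2ns},\qquad\kappa:=\Big\lfloor\frac{m}{s^{15}}\Big\rfloor\ge1,\qquad\text{so that}\quad J\ge\kappa s^{12}.
\end{equation}

\subsection{Elementary operations}

\begin{lemma}\label{lem:gates}
Under Assumptions~\ref{as:finite} and~\ref{as:grid}, the following hold.
\begin{itemize}
\item[(i)] For every map $g:\rS_n\to\rS_n$, there is a trajectory $\uU$ with $\cO(s^3)$ layers such that $G_{\uU}^h=g$ for all $h$.
\item[(ii)] For every $\theta\in J^{-1}\ZZ$, there is an action $U^\theta\in\UU_m$ that fixes all states other than $0$. It sends $0$ to $1$ if $\bar h>\theta$, and fixes $0$ otherwise.
\end{itemize}
\end{lemma}
\begin{proof}
We describe layers in the coordinates $\xi=nx$. As the ReLU is positively homogeneous, returning to $x$ only divides the biases by $n$. We use $d$ hidden units to reproduce $\xi=\sigma(\xi)$, and at most four more for a displacement.

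\smallskip
\noindent{\bf Part (i).} Take $\sQ$, $\sK$ and $\sV$ to be zero. The following displacements are available in $\UU_m$:
\begin{align}
&\big[\sigma(\xi_j-i+1)-3\sigma(\xi_j-i)+3\sigma(\xi_j-i-1)-\sigma(\xi_j-i-2)\big]\be_j,\quad 0\le i\le n-2,\label{eq:slab}\\
&\Big[3\sigma\Big(1-\sum_l\xi_l\Big)-\sigma\Big(2-\xi_j-2\sum_{l\ne j}\xi_l\Big)\Big]\be_j,\label{eq:corner}\\
&\sigma\Big(1-\sum_l\xi_l\Big)\be_1.\label{eq:merge}
\end{align}
On the grid, \eqref{eq:slab} exchanges the values $i$ and $i+1$ of coordinate $j$. Next, \eqref{eq:corner} exchanges the points $0$ and $\be_j$, and \eqref{eq:merge} sends $0$ to $\be_1$. Nothing else moves.

At most $2d(n-1)\le2s$ layers \eqref{eq:slab} carry any grid edge $\{\xi,\xi+\be_j\}$ to $\{0,\be_j\}$. Conjugating \eqref{eq:corner} therefore transposes any edge in $\cO(s)$ layers. Composing edge transpositions along a path and back transposes any two states in $\cO(s^2)$ layers.

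Conjugating \eqref{eq:merge} by at most two transpositions sends any one state to any other and fixes the rest, again in $\cO(s^2)$ layers. Every map is a product of at most $s$ such merges, which collapse each fiber to one of its points, and at most $s$ transpositions.

\smallskip
\noindent{\bf Part (ii).} If $\theta<0$, use \eqref{eq:merge}. If $\theta>s-1$, use the identity. Otherwise, use the displacement
\[
\Big[\frac12\sigma\Big(1-\sum_l\xi_l\Big)+\frac{\bar h-\theta}{2s}\Big]\be_1.
\]
The term with $\bar h$ is produced by $\sQ=\sK=0$ and $\sV_{1j}=n^{j-1}/(2s)$, the other rows of $\sV$ being zero. In the $x$ coordinates, the term with $\theta$ is a constant unit $\sigma(1)$ with output weight $-\theta/(2ns)\in m^{-1}\ZZ$. Thus the action lies in $\UU_m$.

Since $|\bar h-\theta|/(2s)<1/2$, rounding restores every $\xi\ne0$. The origin is moved to $(\frac12+\frac{\bar h-\theta}{2s})\be_1$. This point rounds to $\be_1$ if $\bar h>\theta$, and to $0$ otherwise.
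\end{proof}

\subsection{A weighing lemma}
Suppose that $k$ states hold $u_1,\ldots,u_k$ tokens. By Lemma~\ref{lem:gates}, a network can assign coefficients $c_1,\ldots,c_k$ to these states and compare $c\cdot u$ with thresholds. For long contexts, consecutive thresholds are far apart. However, there are so many choices of $c$ that, for most $u$, some of the sums $c\cdot u$ hit a threshold exactly. We show that these choices span $\RR^k$, and therefore determine $u$.

Let $\cC_1$ be the set of permutations of $(1,\ldots,k)$. Let $\cC_2$ be the set of vectors in $\{1,\ldots,k\}^k$ with at least one entry equal to $1$, so that $|\cC_2|\ge k^k/2$. Put
\[
\Omega_L:=\Big\{u\in\NN_0^k:\sum_lu_l\le L\Big\},\qquad|\Omega_L|=\binom{L+k}{k}.
\]

\begin{lemma}\label{lem:weighing}
Let $k$ be sufficiently large, $\cC\in\{\cC_1,\cC_2\}$, $L\in\NN_0$, $\alpha\in\RR$ and $\tau>0$. Suppose that either $\tau\le1$, or
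\[
\tau\le|\cC|/k^3\quad\text{and}\quad L\ge k^{11}\tau.
\]
Let $\Theta:=\{\lfloor j\tau+\alpha\rfloor:j\in\ZZ\}$. Then $\{c\in\cC:c\cdot u\in\Theta\}$ spans $\RR^k$ for all but an $\cO(1/k)$ fraction of $u\in\Omega_L$.
\end{lemma}
\begin{proof}
Let $c,c'$ be uniform on $\cC$ and $u$ uniform on $\Omega_L$, all independent. The proof has four steps.

\smallskip
\noindent{\bf Step-1:} We show that the least eigenvalue of $\Sigma:=\EE\,cc^\top$ is at least $k^2/25$. The entries of $c$ are positive and exchangeable, so this eigenvalue is $\frac12\EE(c_1-c_2)^2$. For $\cC_1$, it equals $k(k+1)/12$. For $\cC_2$, keep only the vectors with a $1$ among the last $k-2$ entries. This gives the lower bound
\[
\big(1-(1-1/k)^{k-2}\big)\frac{k^2-1}{12}\ge\frac{k^2}{25}.
\]
In particular, $\cC$ spans $\RR^k$. If $\tau\le1$, then $\Theta=\ZZ$ and the proof is complete. Assume from now on that $\tau>1$. Then any $B$ consecutive integers contain between $B/\tau-1$ and $B/\tau+1$ points of $\Theta$.

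\smallskip
\noindent{\bf Step-2:} We find a short integer vector that changes $c'\cdot u$ but not $c\cdot u$. Suppose $c\ne c'$. Let $i$ be the first index with $c_i=1$, and put $w:=c'-c_i'c$. Both $c$ and $c'$ have least entry $1$, so they are not proportional and $w\ne0$. Also $\|w\|_\infty\le k^2$. Let $q=q(c,c')\le k^2$ be the greatest common divisor of the entries of $w$.

Write $q$ as a sum of as few terms $\pm w_l$ as possible, with repetitions allowed. Order the terms by taking a positive one when the partial sum is non-positive, and a negative one, if any remains, when it is positive. A positive term is available whenever needed, since the total is $q>0$. All partial sums lie in $(-k^2,k^2]$, and they are distinct by minimality. Hence $q=w\cdot z$ for some $z\in\ZZ^k$ with $\|z\|_1\le2k^2$. The vector $y:=z-(c\cdot z)\be_i$ satisfies
\begin{equation}\label{eq:dual}
c\cdot y=0,\qquad c'\cdot y=q,\qquad 1+\|y\|_1\le3k^3.
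\end{equation}

Next we show that $q=1$ for almost all pairs. For any modulus $p\ge2$, a residue class contains at most $\lceil k/2\rceil$ of the numbers $1,\ldots,k$. It follows that $c'$ is congruent to a prescribed vector modulo $p$ with probability at most $2(3/4)^{\lfloor k/4\rfloor}$. For $\cC_1$, reveal the first $\lfloor k/4\rfloor$ entries in turn; each matches with conditional probability at most $\lceil k/2\rceil/(3k/4)\le3/4$. For $\cC_2$, the probability is at most $2(\lceil k/2\rceil/k)^k$.

If $q>1$, then $c'\equiv rc\pmod p$ for some $1\le r\le k$ and $2\le p\le k^2$. A union bound gives
\begin{equation}\label{eq:gcd}
\EE\big[(q-1)\mathbf 1_{c\ne c'}\big]\le2k^5(3/4)^{\lfloor k/4\rfloor}=\cO(k^{-3}).
\end{equation}

\smallskip
\noindent{\bf Step-3:} Let $E_c:=\{v\in\ZZ^k:c\cdot v\in\Theta\}$. We show that there is $\eta=\cO(k^{-3})$ such that, for all fixed $c\ne c'$ in $\cC$,
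\begin{equation}\label{eq:pairwise}
|\tau\Prob\{u\in E_c\}-1|\le\eta,\qquad\tau^2\Prob\{u\in E_c\cap E_{c'}\}\le(1+\eta)\,q(c,c').
\end{equation}
Set $B:=\lceil k^3\tau\rceil$ and $\Delta:=3k^3B\le6L/k^5$, and define
\[
\Omega^+:=\Big\{v\in\ZZ^k:\min_lv_l\ge-\Delta,\ \sum_lv_l\le L+\Delta\Big\}.
\]
This is a translate of $\Omega_{L+(k+1)\Delta}$, so
\[
\frac{|\Omega^+|}{|\Omega_L|}\le\Big(1+\frac{(k+1)\Delta}{L}\Big)^k=1+\cO(k^{-3}).
\]

Count the triples $(v,a,a')\in\Omega^+\times\{0,\ldots,B-1\}^2$ with $v+a\be_i+a'y\in E_c\cap E_{c'}$. By \eqref{eq:dual}, $\|a\be_i+a'y\|_1\le\Delta$. Hence each point of $\Omega_L\cap E_c\cap E_{c'}$ arises from $B^2$ triples.

For fixed $v$, membership in $E_c$ reads $c\cdot v+a\in\Theta$, which allows at most $B/\tau+1$ values of $a$. For each of them, membership in $E_{c'}$ reads $c'\cdot(v+a\be_i)+qa'\in\Theta$, which allows at most $qB/\tau+1$ values of $a'$. Therefore
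\[
\tau^2\Prob\{u\in E_c\cap E_{c'}\}\le q\Big(1+\frac\tau B\Big)^2\frac{|\Omega^+|}{|\Omega_L|}=q\big(1+\cO(k^{-3})\big).
\]
The same count without $a'$ gives $\tau\Prob\{u\in E_c\}\le1+\cO(k^{-3})$.

For the reverse inequality, each $v\in\Omega_{L-B}$ admits at least $B/\tau-1$ values $0\le a<B$ with $v+a\be_i\in\Omega_L\cap E_c$. No point is obtained more than $B$ times. Hence
\[
\tau\Prob\{u\in E_c\}\ge\Big(1-\frac\tau B\Big)\frac{|\Omega_{L-B}|}{|\Omega_L|}\ge\Big(1-\frac\tau B\Big)\Big(1-\frac BL\Big)^k=1-\cO(k^{-3}).
\]

\smallskip
\noindent{\bf Step-4:} Define
\[
\hat\Sigma(u):=\frac{\tau}{|\cC|}\sum_{c\in\cC}\mathbf 1_{E_c}(u)\,cc^\top,\qquad
\varphi(c,c'):=\EE_u\big[(\tau\mathbf 1_{E_c}(u)-1)(\tau\mathbf 1_{E_{c'}}(u)-1)\big].
\]
By \eqref{eq:pairwise}, we have $\varphi(c,c)\le3\tau$, and $\varphi(c,c')\le2(q-1)+3\eta$ for $c\ne c'$. Using $(c\cdot c')^2\le k^6$, \eqref{eq:gcd} and $\tau\le|\cC|/k^3$, we obtain, in the Frobenius norm,
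\[
\EE\|\hat\Sigma(u)-\Sigma\|_F^2=\EE\big[(c\cdot c')^2\varphi(c,c')\big]\le k^6\Big(\frac{3\tau}{|\cC|}+\cO(k^{-3})\Big)=\cO(k^3).
\]
If $\{c\in\cC:c\cdot u\in\Theta\}$ does not span $\RR^k$, then $\hat\Sigma(u)$ is singular. By Step-1, this forces $\|\hat\Sigma(u)-\Sigma\|_F^2\ge k^4/625$. By Markov's inequality, the probability of this event is $\cO(1/k)$.
\end{proof}

\subsection{Shattering long contexts}
We say that a finite set of input sequences is \emph{shattered at depth $T$} if the following holds. For every subset $I$ and all $z_0,z_1\in\rS_n$, some trajectory in $\UU_m^{\le T}$ sends every token of the sequences in $I$ to $z_1$, and every token of the other sequences to $z_0$.

\begin{proposition}\label{prop:shatter}
There is an absolute constant $C_0\ge1$ such that, under Assumptions~\ref{as:finite} and~\ref{as:grid}, the following hold for all integers $2\le\ell\le N$.
\begin{itemize}
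\item[(i)] If $\ell\le\kappa s!$ and $1\le D\le\lceil\ty(\ell)/(\ell+s)^8\rceil$, then some set of $D$ sequences of length $N$ is shattered at depth $C_0s^4D$.
\item[(ii)] If $\ell\le\kappa s^s$, then $R(N)\ge\ty(\ell)/(\ell+s)^8$.
\end{itemize}
\end{proposition}
\begin{proof}
Use $\cC=\cC_1$ for (i) and $\cC=\cC_2$ for (ii).

\smallskip
\noindent{\bf Step-1:} We choose the parameters of Lemma~\ref{lem:weighing}. Set
\[
k:=s-7,\quad L:=\ell-2,\quad\gamma:=\Big\lfloor\frac{N-1}{\ell-1}\Big\rfloor,\quad\tau:=\frac{N}{\gamma J},\quad\alpha:=2+\frac6\gamma,\quad t_j:=\lfloor j\tau+\alpha\rfloor.
\]
Since $\gamma\ge N/(2\ell)$, we have $\tau\le2\ell/J$. Suppose that $\tau>1$. Then $\ell\ge4$, and \eqref{eq:J} gives
\[
L\ge\ell/2\ge J\tau/4\ge k^{11}\tau.
\]
Moreover, $s!\le s^7|\cC_1|$ and $s^s\le\e^7s^7k^k\le2\e^7s^7|\cC_2|$. In both cases,
\[
\tau\le\frac{2\ell}{\kappa s^{12}}\le\frac{4\e^7|\cC|}{s^5}\le\frac{|\cC|}{k^3}.
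\]
Thus Lemma~\ref{lem:weighing} applies, whatever the value of $\tau$. Call $v\in\Omega_L$ \emph{good} if $\{c\in\cC:c\cdot v\in\Theta\}$ spans $\RR^k$. The number of good vectors is at least
\begin{equation}\label{eq:good}
\frac{|\Omega_L|}{2}=\frac12\binom{\ell+s-9}{s-7}\ge\frac{\ty(\ell)}{(\ell+s)^8}.
\end{equation}

\smallskip
\noindent{\bf Step-2:} For each $u\in\Omega_L$, fix a sequence $\mathbf x(u)$ of length $N$ with
\begin{itemize}
\item one token, called the \emph{register}, in state $0$;
\item $\gamma$ tokens in state $4$;
\item $\gamma u_i$ tokens in state $6+i$, for $1\le i\le k$;
\item all remaining tokens in state $6$.
\end{itemize}
This is possible because $1+\gamma(L+1)\le N$. The states $0,1,2,3$ are reserved for the register.

For $c\in\cC$ and $\zeta\in\{0,1\}$, let $\pi_{c,\zeta}$ send $6+i$ to $6+c_i$ for each $i$, exchange $4$ and $5$ if $\zeta=1$, and fix the other states. After this map is applied to $\mathbf x(u)$, the mean label satisfies
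\[
N(\bar h-6)=\gamma(c\cdot u+\zeta-2)-6.
\]
Now apply the layer $U^\theta$ of Lemma~\ref{lem:gates}(ii) with $\theta=6+j/J$. The inequality $\bar h>\theta$ is equivalent to $c\cdot u+\zeta>j\tau+\alpha$. As the left side is an integer,
\begin{equation}\label{eq:test}
\text{the register moves from $0$ to $1$}\iff c\cdot u+\zeta>t_j.
\end{equation}
The outcomes for $\zeta=0$ and $\zeta=1$ together decide whether $c\cdot u=t_j$.

For a good $v$, choose a basis $c^1,\ldots,c^k\in\cC$ of $\RR^k$ and indices $j_l$ with $c^l\cdot v=t_{j_l}$. Then
\begin{equation}\label{eq:identify}
u=v\iff c^l\cdot u=t_{j_l}\ \text{ for all }1\le l\le k.
\end{equation}
By \eqref{eq:test} and \eqref{eq:identify}, the histograms of $\mathbf x(u)$ and $\mathbf x(v)$ are inequivalent for every $u\ne v$. Together with \eqref{eq:good}, this proves (ii).

\smallskip
\noindent{\bf Step-3:} In case (i), $\pi_{c,\zeta}$ is a permutation, so it can be undone. The \emph{test} $(c,\zeta,j)$ consists of $\pi_{c,\zeta}$, then $U^{6+j/J}$, then $\pi_{c,\zeta}^{-1}$. It returns all tokens other than the register to their initial states. It acts by \eqref{eq:test} on a register in state $0$, and it fixes a register in state $1$, $2$ or $3$.

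For a good $v$, we build a block of layers. In the maps below, states that are not mentioned are fixed. For $l=1,\ldots,k$ in turn:
\begin{itemize}
\item run the test $(c^l,0,j_l)$, and then apply the map $1\mapsto2$;
\item run the test $(c^l,1,j_l)$, and then apply the map $0\mapsto2$, $1\mapsto0$.
\end{itemize}
These two operations leave a register that starts at $0$ in state $0$ if $c^l\cdot u=t_{j_l}$, and put it in state $2$ otherwise. A register in state $2$ or $3$ does not move. End the block with the map $0\mapsto3$, $2\mapsto0$.

By \eqref{eq:identify}, the block moves the register from $0$ to $3$ if $u=v$, and returns it to $0$ otherwise. A register that starts at $3$ stays there. By Lemma~\ref{lem:gates}, the block has $\cO(s^4)$ layers.

Fix $D$ good vectors and a subset $I$ of them. Concatenate the blocks of all $v\in I$. On input $\mathbf x(u)$, the register ends in state $3$ exactly when $u\in I$. Next, send $3$ to $1$ and every other state to $0$. Then $\bar h=1/N$ if $u\in I$, and $\bar h=0$ otherwise. After the layer $U^\theta$ with $\theta=0$, all tokens are in state $1$ in the first case and in state $0$ in the second. A final map $0\mapsto z_0$, $1\mapsto z_1$ completes the trajectory, which has $\cO(s^4D)$ layers.
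\end{proof}

\section{Sample Complexity and the Size of the Exact Model}\label{sec:main}
It remains to convert shattering into a lower bound for the Wasserstein cost. We use the no-free-lunch argument and Assouad's method; see \cite[Chapter~2]{tsybakov} for the latter.

\begin{lemma}\label{lem:minimax}
Under Assumptions~\ref{as:finite} and~\ref{as:grid}, suppose that $D\ge1$ sequences of length $N$ are shattered at depth $T$. Then, for all $\lambda>0$ and $0<\epsilon<1/32$,
\[
K_\epsilon(T,N)\ge\max\Big\{\frac D2,\ \frac{D}{288n^4\epsilon^2}\Big\}.
\]
\end{lemma}
\begin{proof}
Let the input be uniform on the $D$ sequences. Each label will be a constant sequence $(z,\ldots,z)$. The cost of an output $(x^1,\ldots,x^N)$ is then $\frac1N\sum_i\|x^i-z\|^2$. Indeed, every coupling pays this amount in the state coordinate, and coupling equal positions pays nothing more. Let $\omega$ be uniform on $\{0,1\}^D$.

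First take $z_0=0$ and $z_1=\frac{n-1}{n}\be_1$, and give input $j$ the label $z_{\omega_j}$. By shattering, the optimal value is $0$. If $K\le D/2$, a fresh input is absent from the sample with probability at least $1/2$. On that event, its expected cost is at least $\|z_1-z_0\|^2/4\ge1/16$. Hence $\fR(K,T,N)\ge1/32$, and so $K_\epsilon(T,N)>D/2$. This proves the lemma when $\epsilon\ge1/(12n^2)$.

Now take $z_0=0$, $z_1=\be_1/n$ and $\eta:=\frac13\min\{1,\sqrt{D/K}\}$. Give input $j$ the label $z_{\omega_j}$ with probability $(1+\eta)/2$, and the other label otherwise. Let $f_j$ be the fraction of output tokens on input $j$ whose first coordinate is non-zero. The cost is at least $f_j/n^2$ against $z_0$, and at least $(1-f_j)/n^2$ against $z_1$. By shattering, the value $(1-\eta)/(2n^2)$ is attained in $\UU_m^{\le T}$. Thus the excess risk is at least
\[
\frac{\eta}{n^2D}\sum_{j=1}^D|f_j-\omega_j|.
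\]
If two vectors $\omega$ differ only at $j$, the relative entropy between the two laws of the sample is
\[
\frac KD\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3K\eta^2}{D}\le\frac13.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Averaging over $\omega$ gives $\EE|f_j-\omega_j|\ge1/4$, so
\[
\fR(K,T,N)\ge\frac{1}{12n^2}\min\big\{1,\sqrt{D/K}\big\}.
\]
For $\epsilon<1/(12n^2)$, this yields $K_\epsilon(T,N)\ge D/(144n^4\epsilon^2)$.
\end{proof}

Put $\chi:=\log M/\log s\ge1$. This quantity is bounded when $d,d_1,d_2$ are fixed and $m$ is polynomial in $n$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:finite} and~\ref{as:grid} hold, and let $2\le N\le\infty$.
\begin{itemize}
\item[(i)] Let $\ell:=\min\{N,s!\}$. For all $C_0s^4\le T\le\infty$ and $0<\epsilon<1/32$,
\[
s^{-9}\min\Big\{T,\frac{\ty(\ell)}{(\ell+s)^{8}}\Big\}\ \le\ \epsilon^2K_\epsilon(T,N)\ \le\ \chi s^2\min\big\{T,\ \ell^{\,2\chi+12}\,\ty(\ell)\big\}.
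\]
The training minimizer attains the upper bound.
\item[(ii)] Let $\ell:=\min\{N,s^s\}$. Then
\[
\frac{\ty(\ell)}{(\ell+s)^{8}}\ \le\ R(N)\ \le\ \ell^{\,\chi+4}\,\ty(\ell).
\]
\end{itemize}
In particular, with absolute implied constants,
\[
K_\epsilon(\infty,N)=\epsilon^{-2}(s!)^{s+\cO(\chi)}\ \text{ for all }N\ge s!,\qquad R(N)=(s^s)^{s+\cO(\chi)}\ \text{ for all }N\ge s^s.
\]
\end{theorem}
\begin{proof}
Since $\cZ_\ell\subseteq\cZ_\infty$ and $\cH_\ell\subseteq\cH_\infty$, it suffices to prove the lower bounds for finite $N$.

\smallskip
\noindent{\bf Part (i).} Apply Proposition~\ref{prop:shatter}(i) and Lemma~\ref{lem:minimax} with
\[
D=\min\Big\{\Big\lfloor\frac{T}{C_0s^4}\Big\rfloor,\ \Big\lceil\frac{\ty(\ell)}{(\ell+s)^8}\Big\rceil\Big\}.
\]
The lower bound follows from $n\le s$, once $s\ge576C_0$.

For the upper bound, $\diam(\rS)^2=d$, so Theorem~\ref{thm:upper} gives $\epsilon^2K_\epsilon(T,N)\le1+d^2\Lambda(T,N)/2$. If $N\le s!$, the number of types in $\Lambda(T,N)$ is $\ty(\ell)$. If $N>s!$, then \eqref{eq:types} and $s^s\le(s!)^2$ bound it by
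\[
(60Ms^5)^{s}\,\ty(s!)\le s^{(\chi+6)s}\,\ty(s!)\le\ell^{\,2\chi+12}\,\ty(\ell).
\]
It remains to use $d\le\log_2s$ and $\log(M+1)\le2\chi\log s$.

\smallskip
\noindent{\bf Part (ii).} The lower bound is Proposition~\ref{prop:shatter}(ii). The upper bound is immediate for $N\le s^s$. For $N>s^s$, it follows from Proposition~\ref{prop:classes}, \eqref{eq:types} and $(22Ms^3)^s\le(s^s)^{\chi+4}$.

Finally, \eqref{eq:types} gives $\ty(\ell)=\ell^{s+\cO(1)}$ for $\ell\in\{s!,s^s\}$, which proves the last assertion.
\end{proof}

\begin{remark}[The price of counting states]
For bounded $\chi$, Theorem~\ref{thm:main} and Stirling's formula give
\[
\frac{R(\infty)}{\epsilon^2K_\epsilon(\infty,\infty)}=\exp\big(s^2+\cO(s\log s)\big).
\]
Two histograms are inequivalent as soon as one network separates them, and that network may merge states to do so. Fitting arbitrary labels requires one network to perform many tests on the same input, and each merge restricts the later tests.
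\end{remark}

\begin{remark}[Dependence on width and weight resolution]
The dimension need not be fixed. If $n$ is fixed, $d\to\infty$, $d_1,d_2=\cO(d)$ and $m=s^{\cO(1)}$, then $\chi=\cO(\log^2s)$. The saturated sample complexity is still $\epsilon^{-2}(s!)^{(1+o(1))s}$.

For general $m$, Proposition~\ref{prop:shatter} and Lemma~\ref{lem:count} place the effective context length between $\lfloor m/s^{15}\rfloor\,s!$ and $60Ms^5s!$. In particular, $K_\epsilon(\infty,\infty)\to\infty$ as $m\to\infty$ with the states fixed. The measure quantizer can be dropped, but the action quantizer cannot.
\end{remark}

\section{Conclusion}
Quantizing the token states and the weights of an unmasked Transformer leaves finitely many input-output maps, over all depths and all context lengths. This gives a generalization bound uniform in both (Theorem~\ref{thm:upper}). On uniform grids, the sample complexity is governed by the smaller of the depth and the number of types of length $\min\{N,s!\}$. The exact finite model is governed by the types of length $\min\{N,s^s\}$ (Theorem~\ref{thm:main}).

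The results have some limitations. They concern the rounded network itself, and comparison with an unrounded network incurs an error that depends on the depth. The value $s!$ is far beyond practical context lengths. At practical lengths, the theorem says that a distribution-free bound valid for all depths must essentially count types. The lower bound uses weights of resolution $s^{-15}$, and we have not optimized this exponent or the polynomial factors. If the weights can read the positions, as in \cite{asy1}, then positions must be counted among the token states. Causal masks and stochastic rounding can separate tokens that share a state, so our upper bounds do not cover them.

\end{document}
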